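# Exact Error Asymptotics for Isotropic Total Variation Denoising of Bounded BV Images on Square Grids

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the discretization error of the Rudin–Osher–Fatemi (ROF) model on the unit square at the order $h^{2/3}$, for every fixed bounded datum of bounded variation and every fixed regularization parameter. The result covers the standard isotropic forward difference scheme, all convex combinations of its four one-sided variants, and the piecewise linear scheme of Lai and Matamba Messi. We show that the energy error and the squared $L^2$ error, divided by $h^{2/3}$, converge to integrals over the jump set of the continuous minimizer. The integrands, and the limiting shape of the blurred edges, are given by a one-dimensional variational problem involving the Fisher information. Thus the $L^2$ error is asymptotic to a positive multiple of $h^{1/3}$, unless almost all edges of the minimizer follow two or three exceptional grid directions, in which case it is $o(h^{1/3})$. Finally, we show that the piecewise linear and forward difference solutions agree up to $o(h^{1/3})$, and that averaging the four stencils never gives a smaller leading constant than the best single stencil.

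## 1 Introduction

The model of Rudin, Osher and Fatemi [15] restores an image $f$ on $\Omega=(0,1)^2$ by computing the minimizer $u$ of

$$E(v)=|Dv|(\Omega)+\frac1{2\lambda}\int_\Omega (v-f)^2dx,\qquad v\in BV(\Omega). \tag{1.1}$$

It is valued because $u$ can have sharp edges. In computations the total variation is usually replaced, as in [8], by

$$h\sum_{i,j}\sqrt{(v_{i+1,j}-v_{i,j})^2+(v_{i,j+1}-v_{i,j})^2}. \tag{1.2}$$

It has long been observed that the discrete minimizer $u_h$ keeps edges sharp in a few directions and smears them in the others.

Wang and Lucier [17] obtained the first error bounds for such schemes. Lai and Matamba Messi [12,13] averaged forward and backward differences, so that the discrete total variation is exactly that of a piecewise linear spline. They studied the convergence of this spline to $u$, and the experiments in [12] gave nearly the same accuracy for their scheme as for (1.2). For bounded data of bounded variation, the best published general bound known to us for these schemes, or for conforming finite elements, is $\|u_h-u\|_2=O(h^{1/4})$; see [2,4,17]. Crouzeix–Raviart elements reach $O(h^{1/2})$ when a Lipschitz dual solution exists [10], a hypothesis which can fail [3,5].

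The work closest to ours is that of Caillaud and Chambolle [6]. For a straight edge along the unfavourable diagonal, they reduced (1.2) to a one-dimensional problem and proved that the energy error has the order $h^{2/3}$. The exponent $2/3$ is therefore theirs. We ask what the error is for an arbitrary given image, where it is located, and what the computed edges look like.

The contributions of this paper hold for any fixed $f\in BV(\Omega)\cap L^\infty(\Omega)$ and $\lambda>0$, and for the schemes of Section 2.2. No regularity of the edges or of a dual solution is assumed.

(**1**) We compute the limits of $h^{-2/3}(E_h(u_h)-E(u))$ and $h^{-2/3}\|u_h-u\|_2^2$, where $E_h$ is the discrete functional (Theorem 1). Both are integrals over the jump set of $u$. The scheme enters only through a factor $\kappa(\nu)^{1/3}$, where $\nu$ is the normal to the edge. For (1.2) and for the scheme of [12],
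$$\kappa(\nu)=\nu_1^2\nu_2^2(\nu_1-\nu_2)^2 .$$

(**2**) We identify the blur. Where $u$ jumps and $f$ has a jump of size $[f]$, the computed edge has the length scale $(\lambda\kappa(\nu)h^2/[f])^{1/3}$. After rescaling, it converges in the mean square to a member of a universal two-parameter family of profiles (Lemma 4 and Theorem 1).

(**3**) We characterize the images whose error has the exact order $h^{1/3}$ (Corollary 1).

(**4**) We compare the schemes image by image (Section 5). In particular, the solutions given by (1.2) and by the scheme of [12] differ by $o(h^{1/3})$ in $L^2$.

As in [17], we compare the two problems by smoothing each minimizer. Smoothing alone loses a term as large as the one we seek. For the upper bound we therefore let the kernel vary along the edges. For the lower bound we cut the blurred strips out of the smoothed discrete solution and close the gaps. Deformations near a jump, and averages of them, were used by Valkonen [16] and by Chambolle and Łasica [9] to study jump sets. The curvature inequalities in Lemma 1 follow the level set approach of Caselles, Chambolle and Novaga [7].

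## 2 Preliminaries and Notations

In this section we fix the notations, define the schemes, and collect the properties of $u$ that we need.

### 2.1 Basic notations

Throughout, $\lambda>0$ and $f\in BV(\Omega)\cap L^\infty(\Omega)$ are fixed, and
$$h=1/N,\qquad \varepsilon=h^{2/3},\qquad w=(u-f)/\lambda .$$
Note that $h/\varepsilon=\sqrt\varepsilon$. Truncation gives $\|u\|_\infty\le\|f\|_\infty$, so $w\in BV\cap L^\infty$. The optimality condition for (1.1) is

$$|Dv|(\Omega)+\int_\Omega wv\ge0\quad\text{for all }v\in BV(\Omega),\quad\text{with equality for }v=u. \tag{2.1}$$

In particular, $\int_\Omega w=0$ and $E(v)-E(u)\ge\|v-u\|_2^2/(2\lambda)$. Functions on $\Omega$ are extended to $\mathbb R^2$ by even reflections. The extensions are functions on $\mathbb T=\mathbb R^2/2\mathbb Z^2$, and their derivatives do not charge $\partial\Omega$.

We use the coarea, trace and slicing theorems for $BV$ functions, and the following facts [1, Chapters 2 and 3].

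- For $v\in BV$, $\mathcal H^1$-almost every point is a Lebesgue point or a jump point. On a countably rectifiable set with normal $\nu$, one has $Dv=(v^+-v^-)\nu\,\mathcal H^1$.
- Outside the jump set, $|Dv|$ vanishes on sets of $\sigma$-finite length. Hence $|Dv|(B(\xi,\delta))=o(\delta)$ for $|Dv|$-almost every $\xi$ outside the jump set.
- (Reshetnyak) Suppose smooth functions $v_n$ converge *strictly* to $v$, that is, in $L^1$ and with convergent total variations. Then $\int F(x,\nabla v_n)\,dx\to\int F(x,Dv/|Dv|)\,d|Dv|$ for every continuous $F$ that is compactly supported in $x$ and positively 1-homogeneous in its second argument.

We write $\mathcal J$ for the jump set of $u$ and orient its normal $\nu$ so that $u^+>u^-$. For the traces of a function $v$ at a point of $\mathcal J$, or of an oriented curve, we put $[v]=v^+-v^-$ and define the step function
$$v_0(s)=v^\pm\quad\text{for }\pm s>0 .$$

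### 2.2 The discretizations of the ROF functional

For $\alpha\in\{-1,1\}^2$, let $\nabla_h^\alpha v(x)$ be the vector with components $\alpha_j\,(v(x+\alpha_jhe_j)-v(x))/h$. Given fixed weights $\omega_\alpha\ge0$ with sum one, put

$$J_h(v)=h^2\sum_{p,\alpha}\omega_\alpha|\nabla_h^\alpha v(p)|. \tag{2.2}$$

We consider two settings.

**(F)** The nodes $p$ are the centres of the $N^2$ pixels, differences across $\partial\Omega$ are zero, and the weights are arbitrary. The choice $\omega_{(1,1)}=1$ gives (1.2).

**(T)** The nodes are the points of $h\mathbb Z^2\cap\bar\Omega$, and $\omega_{(1,1)}=\omega_{(-1,-1)}=1/2$. Only terms whose three nodes lie in $\bar\Omega$ are kept. This is the scheme of [12]: $J_h(v)=|DP_hv|(\Omega)$, where $P_hv$ is the piecewise linear interpolant on the triangulation with Northwest–Southeast diagonals.

A grid function is identified with the function that is constant on each square $C_p=p+(-h/2,h/2)^2$. Let $Q_hv(p)$ be the mean of $v$ over $C_p$, and let $f_h=Q_hf$. At nodes on $\partial\Omega$ we allow any value of $f_h$ bounded by $\|f\|_\infty$, which includes the convention of [12]. We denote by $u_h$ the minimizer of
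$$E_h(v)=J_h(v)+\frac{h^2}{2\lambda}\sum_p(v(p)-f_h(p))^2 .$$

Truncation gives $\|u_h\|_\infty\le\|f\|_\infty$. Also $|Du_h|(\Omega)\le\sqrt2\,J_h(u_h)\le\sqrt2\,E_h(0)\le C$. Since $\|f-Q_hf\|_1=O(h)$, the equality in (2.1) gives, uniformly for grid functions bounded by $\|f\|_\infty$,

$$E_h(v)-E(u)=J_h(v)+\int_\Omega wv+\frac1{2\lambda}\|v-u\|_2^2+O(h). \tag{2.3}$$

For a unit vector $\nu$ we put $\beta_\alpha(\nu)=\nu_1\nu_2(\alpha_2\nu_2-\alpha_1\nu_1)$ and

$$\kappa(\nu)=\sum_\alpha\omega_\alpha\beta_\alpha(\nu)^2=\nu_1^2\nu_2^2\,(1-2\bar\omega\,\nu_1\nu_2),\qquad \bar\omega=\sum_\alpha\omega_\alpha\alpha_1\alpha_2\in[-1,1]. \tag{2.4}$$

### 2.3 Level lines and edges

By (2.1) and the coarea formula, the indicator of $U_c=\{u>c\}$ gives equality in (2.1) for almost every $c$. Only such levels will be used. Adding (2.1) over four copies of $\Omega$ shows that the reflected set $U_c$ minimizes $\operatorname{Per}(U)+\int_Uw$ on $\mathbb T$. We use the following classical regularity property of planar minimizers.

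*There is $r_0>0$, depending only on $\|w\|_\infty$, such that $\partial U_c$ is a finite union of disjoint closed $C^{1,1}$ curves in $\mathbb T$. At each point of $\partial U_c$, both $U_c$ and its complement contain a tangent open disc of radius $r_0$.*

Here $U_c$ is modified on a null set if necessary. The statement follows from [14, Chapters 21, 26 and 28]. Indeed, blow-up limits, even with varying sets and centres, are half-planes. The small excess theorem therefore applies at a uniform scale, and the first variation bounds the curvature of the resulting graphs by $\|w\|_\infty$.

Let $\sigma$ denote the inner normal of the level sets, so that $Du=\sigma|Du|$. An *arc* is a piece $\gamma:I\to\partial U_c$ of a level line, with closure a simple arc in $\Omega$, parametrized by arclength on an open interval. We write $n(t)=\sigma(\gamma(t))$ and orient the arc so that $\gamma'=\tau:=(-n_2,n_1)$. Its curvature $H$ is defined by $n'=H\tau$, and $|H|\le1/r_0$. For small $|r|$, the map
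$$\Phi(t,r)=\gamma(t)+rn(t)$$
is a bi-Lipschitz chart with Jacobian $1+Hr$. The signed distance $r$ is a $C^{1,1}$ function with gradient $n$. We write $v(t,r)$ for $v(\Phi(t,r))$.

A point of $\mathcal J$ lies on $\partial U_c$, with $\sigma=\nu$, whenever $u^-<c<u^+$. Hence $\mathcal J$ is a countable disjoint union of Borel sets $\mathcal J^l$, each contained in an arc $\Gamma^l$. Two $C^{1,1}$ curves have the same curvature vector almost everywhere on their intersection. So $H$ is well defined $\mathcal H^1$-almost everywhere on $\mathcal J$.

**Lemma 1** *Write $\operatorname{div}_\sigma X=\operatorname{div}X-\sigma\cdot(DX)\sigma$.*

*(a) If $x,y$ lie on level lines, then $|\sigma(x)-\sigma(y)|^2\le4|x-y|/r_0$.*

*(b) For $X\in C_c^1(\Omega;\mathbb R^2)$,*
$$\Big|\int\operatorname{div}_\sigma X\,d|Du|-\int_{\mathcal J}[u]\,H\,X\cdot\nu\,d\mathcal H^1\Big|\le\frac1{r_0}\int_{\Omega\setminus\mathcal J}|X|\,d|Du| .$$

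*(c) Almost everywhere on $\mathcal J$, the numbers $a^+:=H-w^+$ and $a^-:=w^--H$ are nonnegative, and $\lambda a^++\lambda a^-+[u]=[f]$.*

*(d) For $\delta\le1$, the $\delta$-neighbourhood of $\partial\Omega$ has $|Du|$-measure at most $C\delta$.*

*Proof* (a) Suppose that $y$ has the higher level. The inner disc at $y$ and the outer disc at $x$ are disjoint, so $|y-x+r_0(\sigma(x)+\sigma(y))|\ge2r_0$. Thus $|\sigma(x)+\sigma(y)|\ge2-|x-y|/r_0$, and the parallelogram law gives (a).

(b) On each level line, $\int\operatorname{div}_\sigma X\,d\mathcal H^1=\int HX\cdot\sigma\,d\mathcal H^1$. Integrate over the levels.

(c) Move an arc to $r=\pm\delta\varphi(t)$, where $0\le\varphi\in C_c^\infty(I)$. This changes $\operatorname{Per}(U_c)+\int_{U_c}w$ by $\pm\delta\int(H-w^\pm)\varphi\,dt+o(\delta)$, and the change is nonnegative. The identity follows from the definition of $w$.

(d) Consider the side $x_1=0$. Applying (a) to a point and its mirror image gives $\sigma_1^2\le2|x_1|/r_0$, so $\sigma_2^2\ge1/2$ near this side. Take $X=(\varphi(x_1),0)$, with $\varphi$ smooth and periodic, $\varphi'=1$ for $|x_1|<\delta$, $\varphi'\ge-C\delta$, and $|\varphi|\le C\delta$. The identity used in (b), now on $\mathbb T$, gives $\int\varphi'\sigma_2^2\,d|Du|\le C\delta$. This proves (d). □

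### 2.4 Smoothing operators

A *kernel* is a nonnegative $K\in C_c^\infty(\mathbb R^2)$ with integral one. Its square root is Lipschitz, because $|\nabla K|^2\le2\|D^2K\|_\infty K$. For a function $F$ on $\mathbb R^2$, we write $F^\delta(x)=\delta^{-2}F(x/\delta)$. The vector field
$$L_K(\eta)=\int_0^1\vartheta^{-3}K(\eta/\vartheta)\,\eta\,d\vartheta$$
is integrable and compactly supported, and $\int L_K=\int\eta K(\eta)\,d\eta$. Integration along segments gives, for $v\in BV$,

$$K^\delta*v-v=-\delta\,L_K^\delta*Dv, \tag{2.5}$$

where the last convolution includes a scalar product. Applied to the indicator of a half-plane, this gives

$$\int_{\eta\cdot\nu<s}K\,d\eta-\mathbb 1_{s>0}=-\int_{\eta\cdot\nu=s}L_K\cdot\nu\,d\mathcal H^1 . \tag{2.6}$$

For a unit vector $\sigma$, put $\operatorname{ex}_\sigma(y)=|y|-\sigma\cdot y\ge0$.

**Lemma 2** *If $\mu_1,\mu_2\ge0$ and $y=(\mu_1\sigma_1,\mu_2\sigma_2)$, then, with $0/0=0$,*
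$$\operatorname{ex}_\sigma(y)\le\frac{\sigma_1^2\sigma_2^2(\mu_1-\mu_2)^2}{2(\mu_1\sigma_1^2+\mu_2\sigma_2^2)}\le(\sqrt{\mu_1}-\sqrt{\mu_2})^2 .$$

*Proof* The first inequality is $|y|\le\sigma\cdot y+(\sigma^\perp\cdot y)^2/(2\sigma\cdot y)$. For the second, the denominator is at least $2\sigma_1^2\sigma_2^2(\mu_1+\mu_2)\ge\sigma_1^2\sigma_2^2(\sqrt{\mu_1}+\sqrt{\mu_2})^2$. □

We fix a radial kernel $k$ supported in the unit disc. For vectors $P^\alpha(p)$ indexed by the terms of (2.2), we put
$$\langle P,\nabla_hv\rangle=h^2\sum_{p,\alpha}\omega_\alpha P^\alpha(p)\cdot\nabla_h^\alpha v(p).$$

**Lemma 3** *Let $\delta\ge h$, and let $Z$ be a measurable vector field on $\Omega$ with $|Z|\le1$, extended with the symmetries of the gradient of a reflected function. Let $\hat Z_j^\alpha(p)$ be the mean of $k^\delta*Z_j$ over the side of $C_p$ with outer normal $\alpha_je_j$. Then, for every grid function $v$,*
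$$\int_\Omega Z\cdot\nabla(k^\delta*v)=\langle\hat Z,\nabla_hv\rangle,\qquad|\hat Z^\alpha(p)|\le1+C_0h^2/\delta^2,$$
*where $C_0$ depends only on $k$. In particular, $|D(k^\delta*v)|(\Omega)\le(1+C_0h^2/\delta^2)J_h(v)$.*

*Proof* By symmetry, the integral equals $\frac14\int_{\mathbb T}(k^\delta*Z)\cdot dDv$. The side separating $p$ from $p+he_j$ contributes $h(v(p+he_j)-v(p))$ times the mean of $k^\delta*Z_j$ over that side. Its mirror images contribute the same amount.

A side between two nodes has four images in $\mathbb T$, and the corresponding difference has total weight one in (2.2). The only exception occurs in (T), for two nodes on the same side of $\partial\Omega$: there are then two images, and the weight is $1/2$. In (F), the sides contained in $\partial\Omega$ carry no jump. This proves the identity.

Next, $\hat Z_j^\alpha(p)=\int\mu_jZ_j$, where $\mu_j$ is an average of translates of $k^\delta$ centred within distance $h$ of $p$. Thus $\int\mu_j=1$, both $\mu_j$ vanish outside $B(p,2\delta)$, and $|\sqrt{\mu_1}-\sqrt{\mu_2}|\le Ch/\delta^2$. For every unit vector $\sigma$, Lemma 2 gives
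$$\sigma\cdot\hat Z^\alpha(p)\le\int|(\mu_1\sigma_1,\mu_2\sigma_2)|\le1+\int(\sqrt{\mu_1}-\sqrt{\mu_2})^2\le1+C_0h^2/\delta^2.\qquad\square$$

## 3 A one-dimensional model for the blurred edge

Fix a point $\xi\in\mathcal J$ at which Lemma 1(c) holds, and put $a(s)=a^\pm$ for $\pm s>0$. A *profile* is a nondecreasing function $g$ on $\mathbb R$ with $g(\pm\infty)=u^\pm$. The Fisher information of its derivative is

$$\mathcal I(g)=\sup_{\theta\in C_c^\infty(\mathbb R)}\int\big(2\theta''+(\theta^2)'\big)g\,ds=\sup_{\theta\in C_c^\infty(\mathbb R)}\int(-2\theta'-\theta^2)\,dg . \tag{3.1}$$

It is finite exactly when $g'=\psi^2$ with $\psi\in H^1(\mathbb R)$. In that case $\mathcal I(g)=\int g''^2/g'=4\int\psi'^2$; see [11, Section 4.4]. With the convention $0\cdot\infty=0$, we define

$$\mathcal F_\xi(g)=\frac{\kappa(\nu)}8\,\mathcal I(g)+\mathcal P_\xi(g),\qquad \mathcal P_\xi(g)=\int_{\mathbb R}\Big(\frac{(g-u_0)^2}{2\lambda}+a\,|g-u_0|\Big)ds . \tag{3.2}$$

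The first term will be the cost of a steep edge on the grid. The second will be the cost of a wide edge in the continuous model.

**Lemma 4** *The functional $\mathcal F_\xi$ has a unique minimizer $G_\xi$ among profiles. Its minimum is also its infimum over profiles with $g'\in C_c^\infty(\mathbb R)$. Put*
$$\mathcal E(\xi)=\mathcal F_\xi(G_\xi),\qquad\mathcal D(\xi)=\int(G_\xi-u_0)^2ds,\qquad \ell=\Big(\frac{\lambda\kappa(\nu)}{[f]}\Big)^{1/3}.$$
*If $\kappa(\nu)=0$, then $G_\xi=u_0$. Otherwise $G_\xi(s)=u^-+[u]\,\hat G(s/\ell)$. In both cases*

$$\mathcal E=c_E\,\lambda^{-2/3}\kappa(\nu)^{1/3}[u]\,[f]^{2/3},\qquad \mathcal D=c_D\,\lambda^{1/3}\kappa(\nu)^{1/3}[u]^2[f]^{-1/3}. \tag{3.3}$$

*The function $\hat G$ and the positive numbers $c_E,c_D$ depend only on the two ratios $\hat a^\pm=\lambda a^\pm/[f]$.*

*Proof* By Helly's theorem, a minimizing sequence has an almost everywhere convergent subsequence. The term $\mathcal P_\xi$ is lower semicontinuous by Fatou's lemma, and $\mathcal I$ is lower semicontinuous by (3.1). The limit $g$ satisfies $g-u_0\in L^2$, so it is a profile. Uniqueness follows from strict convexity.

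If $\kappa(\nu)=0$, the minimum is zero and is approached by steep smooth profiles. Otherwise write $G_\xi'=\psi^2$. Let $\psi_i=c_i\chi(s/i)\psi$, where $0\le\chi\le1$ is a cutoff equal to one near zero, and $c_i\to1$ restores $\int\psi_i^2=[u]$. Then $\psi_i\to\psi$ in $H^1$. The corresponding profiles satisfy $|g_i-u_0|\le c_i^2|G_\xi-u_0|$, so $\mathcal F_\xi(g_i)\to\mathcal E(\xi)$. Mollifying and normalizing $\psi_i$ gives smooth profiles.

Finally, substitute $g=u^-+[u]F(s/\ell)$, and put $F_0=\mathbb 1_{s>0}$. By Lemma 1(c), $\mathcal F_\xi(g)$ equals $[u][f]\ell/\lambda$ times

$$\frac18\mathcal I(F)+\int\Big(\frac{1-\hat a^+-\hat a^-}2(F-F_0)^2+\hat a\,|F-F_0|\Big)ds. \tag{3.4}$$

Let $\hat G$ be the minimizer of (3.4), let $c_E$ be the minimum, and let $c_D=\int(\hat G-F_0)^2$. Both numbers are positive because $\mathcal I(F_0)=\infty$. □

Testing with one fixed smooth shape gives $\mathcal D\le2\lambda\mathcal E\le C[u]$, and $[u]$ is integrable over $\mathcal J$.

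*Remark 1* When $\kappa(\nu)>0$, the Euler–Lagrange equation of (3.2) is the Schrödinger–Poisson type system
$$-\tfrac12\kappa(\nu)\psi''+\mathcal V\psi=0,\qquad \mathcal V'=H-(G_\xi-f_0)/\lambda,\qquad G_\xi'=\psi^2 .$$
We shall not use it.

## 4 Asymptotics of the discrete ROF model

We bound the energy error from above and from below, and then combine the two bounds.

### 4.1 The upper bound

Let $\Lambda^*=\limsup_{h\to0}\varepsilon^{-1}(E_h(u_h)-E(u))$. For a kernel $K$ and a unit vector $\sigma$, put
$$\mathcal I_\sigma(K)=\frac{\sigma_1^2\sigma_2^2}8\sum_\alpha\omega_\alpha\int_{K>0}\frac{(\alpha_1\partial_1K-\alpha_2\partial_2K)^2}{K}\,d\eta .$$
For $\xi\in\mathcal J$, put
$$g_K(s)=u^-+[u]\int_{\eta\cdot\nu<s}K\,d\eta,\qquad\mathcal U_\xi(K)=[u]\,\mathcal I_\nu(K)+\mathcal P_\xi(g_K).$$
Both $\mathcal I_\sigma$ and $\mathcal U_\xi$ are convex in $K$.

**Lemma 5** *Let $K_0,K_1,\dots$ be finitely many kernels, all positive in one open disc $B$ centred at the origin and zero outside it, with $K_0$ radial. Let $\phi_i\ge0$ be smooth functions with sum one, such that $\phi_i\in C_c^\infty(\Omega)$ for $i\ge1$. Put $K_\xi=\sum_i\phi_i(\xi)K_i$ and $m(\xi)=\int\eta K_\xi\,d\eta$. Then*
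$$\Lambda^*\le\int_{\mathcal J}\mathcal U_\xi(K_\xi)\,d\mathcal H^1+\int_{\Omega\setminus\mathcal J}\big(\mathcal I_\sigma(K_\xi)+C|m|\big)\,d|Du|,$$
*where $C$ depends only on $f$ and $\lambda$.*

*Proof* Let $v=\sum_i\phi_i\,(K_i^\varepsilon*u)$ and $L_i=L_{K_i}$. Near $\partial\Omega$ we have $v=K_0^\varepsilon*u$, which respects the reflections. By (2.5) and $\sum_i\nabla\phi_i=0$,

$$v-u=-\varepsilon\sum_i\phi_i\,(L_i^\varepsilon*Du),\qquad\nabla v=\sum_i\phi_i\,(K_i^\varepsilon*Du)-\varepsilon\sum_i\nabla\phi_i\,(L_i^\varepsilon*Du). \tag{4.1}$$

Thus $v$ is bounded in $BV$, and $\|Q_hv-v\|_1=O(h)$. Also $|v|\le\|f\|_\infty$. Put $\Omega^h=(-h,1+h)^2$. Using $Q_hv$ as a competitor, (2.3) and Jensen's inequality give

$$E_h(u_h)-E(u)\le\sum_\alpha\omega_\alpha\int_{\Omega^h}|\nabla_h^\alpha v|-|Du|(\Omega)+\int_\Omega(v-u)\Big(w+\frac{v-u}{2\lambda}\Big)+O(h). \tag{4.2}$$

*The total variation term.* Fix $\alpha$, and let $T_jF(\eta)=\int_0^1F(\eta+\vartheta\sqrt\varepsilon\,\alpha_je_j)\,d\vartheta$. With $\sigma=\sigma(\xi)$, define the following functions of $(\xi,\eta)$:
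$$\mu_j=T_j\Big[\sum_i\phi_i(\xi+\varepsilon\,\cdot)K_i\Big],\qquad y_j=\mu_j\sigma_j,\qquad z_j=-T_j\Big[\sum_i\partial_j\phi_i(\xi+\varepsilon\,\cdot)\,L_i\cdot\sigma\Big].$$
A difference quotient is the mean of a derivative along a segment. So (4.1) gives
$$\nabla_h^\alpha v(x)=\varepsilon^{-2}\int(y+\varepsilon z)\Big(\xi,\frac{x-\xi}\varepsilon\Big)\,d|Du|(\xi),$$
and therefore

$$\int_{\Omega^h}|\nabla_h^\alpha v|\le\iint\mathbb 1_{\Omega^h}(\xi+\varepsilon\eta)\big(\sigma\cdot(y+\varepsilon z)+\operatorname{ex}_\sigma(y+\varepsilon z)\big)\,d\eta\,d|Du|(\xi). \tag{4.3}$$

Consider the $\eta$-integral of the first summand. If $\xi\in\Omega$ is farther than $C\varepsilon$ from $\partial\Omega$, Taylor's formula shows that it equals $1+\varepsilon\operatorname{div}_\sigma m+O(\varepsilon^2)$. Within distance $C\varepsilon$ of $\partial\Omega$ we have $z=0$, and it equals $K_0^\varepsilon*\mathbb 1_\Omega(\xi)+O(\sqrt\varepsilon)$. Elsewhere it vanishes. By symmetry, $\int K_0^\varepsilon*\mathbb 1_\Omega\,d|Du|=|Du|(\Omega)$. By Lemma 1(d), the first summand thus contributes

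$$|Du|(\Omega)+\varepsilon\int_\Omega\operatorname{div}_\sigma m\,d|Du|+O(\varepsilon^{3/2}). \tag{4.4}$$

We turn to the second summand. The function averaged in $\mu_j$ has a uniformly Lipschitz square root, so $(\sqrt{\mu_1}-\sqrt{\mu_2})^2\le C\varepsilon$. On $B$,
$$\mu_j\to K_\xi>0,\qquad\frac{\mu_1-\mu_2}{\sqrt\varepsilon}\to\frac12(\alpha_1\partial_1K_\xi-\alpha_2\partial_2K_\xi).$$
Lemma 2 and dominated convergence give
$$\limsup_{h\to0}\ \varepsilon^{-1}\sum_\alpha\omega_\alpha\int\operatorname{ex}_\sigma(y)\,d\eta\le\mathcal I_\sigma(K_\xi).$$
Moreover, $z$ converges in $L^1(d\eta)$ to a function vanishing outside $\bar B$. The function $\operatorname{ex}_\sigma$ is 2-Lipschitz, and it is $C^1$ with zero gradient at the positive multiples of $\sigma$. It follows that
$$\varepsilon^{-1}\int|\operatorname{ex}_\sigma(y+\varepsilon z)-\operatorname{ex}_\sigma(y)|\,d\eta\to0.$$
These normalized integrals are bounded uniformly in $\xi$. After summation with the weights $\omega_\alpha$, the second summand in (4.3) therefore contributes at most

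$$\varepsilon\int_\Omega\mathcal I_\sigma(K_\xi)\,d|Du|+o(\varepsilon). \tag{4.5}$$

*The fidelity term.* Put $Y=w+(v-u)/(2\lambda)$. By (4.1),
$$\frac1\varepsilon\int_\Omega(v-u)Y=-\sum_i\iint L_i(\eta)\cdot\sigma(\xi)\,(\mathbb 1_\Omega\phi_iY)(\xi+\varepsilon\eta)\,d\eta\,d|Du|(\xi).$$
For $|Du|$-almost every $\xi\in\Omega\setminus\mathcal J$, both $u$ and $w$ have a Lebesgue point at $\xi$. In the limit these points contribute $-\int_{\Omega\setminus\mathcal J}w\,m\cdot\sigma\,d|Du|$.

For almost every $\xi\in\mathcal J$, write $g=g_{K_\xi}$. The functions $u,w,v$, evaluated at $\xi+\varepsilon\eta$, converge boundedly and in $L^1_{\rm loc}(d\eta)$ to $u_0,w_0,g$, evaluated at $\eta\cdot\nu$. By (2.6), these points contribute

$$\int_{\mathcal J}\int_{\mathbb R}(g-u_0)\Big(w_0+\frac{g-u_0}{2\lambda}\Big)ds\,d\mathcal H^1 . \tag{4.6}$$

Formula (2.6) also gives $[u]\,m\cdot\nu=-\int(g-u_0)\,ds$. Apply Lemma 1(b) to (4.4), and add the contributions in (4.2). The lemma follows, because every profile satisfies

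$$(w_0-H)(g-u_0)=a\,|g-u_0|. \tag{4.7}$$

□

**Proposition 1** $\Lambda^*\le\int_{\mathcal J}\mathcal E\,d\mathcal H^1$.

*Proof* Let $A_1,A_2,\dots$ be finitely many disjoint compact subsets of $\mathcal J$, and let $A_0$ be the rest of $\mathcal J$. In Lemma 5, take $\phi_i=1$ on $A_i$ for $i\ge1$, and let their supports shrink to $A_i$. Since $K_0$ has mean zero, dominated convergence gives

$$\Lambda^*\le\sum_{i\ge0}\int_{A_i}\mathcal U_\xi(K_i)\,d\mathcal H^1+\int_{\Omega\setminus\mathcal J}\mathcal I_\sigma(K_0)\,d|Du|. \tag{4.8}$$

The positivity assumption on the kernels can now be dropped. Replace $K_i$ by $(1-\delta)K_i+\delta K_*$, where $K_*$ is radial and positive exactly on a large open disc. Then use convexity and let $\delta\to0$.

Let $g$ be a profile with $g'\in C_c^\infty$, and let $\chi$ be a smooth compactly supported probability density on $\mathbb R$. The kernel
$$K(\eta)=\frac{g'(\eta\cdot\nu)}{[u]}\,\frac1M\chi\Big(\frac{\eta\cdot\nu^\perp}M\Big)$$
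satisfies $g_K=g$ and $\mathcal U_\xi(K)=\mathcal F_\xi(g)+O(M^{-2})$. By Lemma 4, $\inf_K\mathcal U_\xi(K)\le\mathcal E(\xi)$.

For each $K$, the ratio $\mathcal U_\xi(K)/[u]$ is a continuous function of $(\nu,[u],a^+,a^-)$ on a fixed compact set. By separability, one sequence of kernels $K_1,K_2,\dots$ gives the same infimum for almost every $\xi$.

Given $\delta>0$, choose $K_0$ radial and so wide that $\mathcal I_\sigma(K_0)\le\delta$ for every $\sigma$. Inner regularity and (4.8) give, for every $i_0$,
$$\Lambda^*\le\int_{\mathcal J}\min_{0\le i\le i_0}\mathcal U_\xi(K_i)\,d\mathcal H^1+\delta|Du|(\Omega).$$
Let $i_0\to\infty$, and then $\delta\to0$. □

### 4.2 The lower bound

We have $\|k^\delta*u_h-u_h\|_1\le C\delta$. Lemma 3 with $\delta=\varepsilon$, together with (2.1) and (2.3), gives
$$E_h(u_h)-E(u)\ge\frac1{2\lambda}\|u_h-u\|_2^2-C\varepsilon .$$
By Proposition 1, both errors are therefore $O(\varepsilon)$. Lemma 3 also shows that $E(k^\delta*u_h)\to E(u)$ whenever $\delta\to0$ and $h/\delta\to0$. In that case

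$$k^\delta*u_h\to u\quad\text{strictly}. \tag{4.9}$$

Given any sequence $h\to0$, we pass to a subsequence along which
$$\varepsilon^{-1}(E_h(u_h)-E(u))\to\Lambda,\qquad\varepsilon^{-1}\|u_h-u\|_2^2\to Q,$$
and along which, on each arc $\Gamma^l$, the functions $u_h(t,\varepsilon s)$ converge weakly\* in $L^\infty(I\times\mathbb R)$ to some $g(t,s)$. Restriction to the sets $\mathcal J^l$ defines $g$ on $\mathcal J\times\mathbb R$.

Strips of width $O(\varepsilon)$ over disjoint compact sets are eventually disjoint, and $u(t,\varepsilon s)\to u_0$ locally in $L^2$. Weak lower semicontinuity on such strips gives

$$Q\ge\int_{\mathcal J}\int_{\mathbb R}(g-u_0)^2ds\,d\mathcal H^1. \tag{4.10}$$

Fix $M\ge1$ and put $V=k^{M\varepsilon}*u_h$. Let $\bar k$ be the one-dimensional marginal of $k^M$. It is even and supported in $[-M,M]$. The first lemma describes the effect of this smoothing.

**Lemma 6** *On each arc $\Gamma^l$, the functions $V(t,\varepsilon s)$ converge weakly\* to $\bar k*g$, the convolution being in $s$. Moreover,*
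$$\frac1\varepsilon\int_\Omega w(u_h-V)\to\int_{\mathcal J}S_M\,d\mathcal H^1,\qquad S_M:=\int(w_0-\bar k*w_0)\,g\,ds,$$
*and $|S_M|\le CM\,|[w]|$ is integrable over $\mathcal J$.*

*Proof* We first claim that, for $s\in\mathbb R$ and compactly supported $\Theta\in L^1(\mathbb R^2)$,

$$\int\Theta(\eta)\,u_h(\Phi(t,\varepsilon s)+\varepsilon\eta)\,d\eta\ \overset{*}{\rightharpoonup}\ \int\Theta(\eta)\,g(t,s+\eta\cdot n)\,d\eta\quad\text{in }L^\infty(I). \tag{4.11}$$

By density, we may take $\Theta$ continuous and test against $\varphi\in C_c(I)$. The tested integral is
$$\varepsilon^{-2}\iint u_h(x)\,\varphi(t)\,\Theta\Big(\frac{x-\Phi(t,\varepsilon s)}\varepsilon\Big)dt\,dx .$$
Put $x=\Phi(t',\varepsilon s')$ and $t=t'-\varepsilon\vartheta$. Only bounded $s'$ and $\vartheta$ occur. The Jacobian is $\varepsilon^2(1+O(\varepsilon))$, and the argument of $\Theta$ is $\vartheta\tau(t')+(s'-s)n(t')+O(\varepsilon)$. This proves (4.11). The choice $\Theta=k^M$ gives the first assertion.

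Let $L=L_{k^M}$. By symmetry and (2.5),
$$\frac1\varepsilon\int_\Omega w(u_h-V)=\int_\Omega m_h\cdot dDw,\qquad m_h(\xi)=\int L(\eta)\,u_h(\xi+\varepsilon\eta)\,d\eta .$$
The fields $m_h$ are uniformly bounded. By (4.11) and (2.6), the integral over $\mathcal J^l$ tends to $\int_{\mathcal J^l}S_M\,d\mathcal H^1$, and we may sum over $l$. It remains to show that $m_h\to0$ in $|Dw|$-measure on $\Omega\setminus\mathcal J$.

Let $\tilde V=k^\delta*u_h$ with $\delta=h^{5/6}$. Replacing $u_h$ by $\tilde V$ changes $m_h$ by at most $\|f\|_\infty\|L-k^{\delta/\varepsilon}*L\|_1\to0$. Now $\int L=0$ and $\tilde V$ is bounded. By Poincaré's inequality, it is therefore enough to show that $\varepsilon^{-1}|D\tilde V|(B(\xi,M\varepsilon))\to0$ in measure.

Let $A\subset\Omega\setminus\mathcal J$ be compact. Suppose that $|Dw|(B(\xi,r))\le cr$ for all small $r$, uniformly in $\xi\in A$. Fubini's theorem and (4.9) give
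$$\limsup_{h\to0}\int_A\varepsilon^{-1}|D\tilde V|(B(\xi,M\varepsilon))\,d|Dw|(\xi)\le2cM\,|Du|(A).$$
By Egorov's theorem, the part of $\Omega\setminus\mathcal J$ in the jump set of $w$ is exhausted in $|Dw|$-measure by such sets with finite $c$. For these sets $|Du|(A)=0$. The remaining part is exhausted by such sets with any prescribed $c>0$, by the density property in Section 2.1. This completes the proof. □

For the next two lemmas, fix $R>M+1$ and finitely many of the arcs $\Gamma^l$, with repetitions allowed. On each arc choose $\varphi\in C_c^\infty(I)$ with $0\le\varphi\le R$, in such a way that the sets $\gamma(\operatorname{supp}\varphi)$ are disjoint. Let $\mathcal S$ be the union of the strips $\{|r|<\varepsilon\varphi(t)\}$, and put
$$T_h=|DV|(\Omega)-\int_{\mathcal S}\operatorname{ex}_n(\nabla V)\,dx .$$
Sums without an index run over the chosen arcs. We first use the minimality of $u$.

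**Lemma 7** *We have*
$$\liminf_{h\to0}\frac1\varepsilon\Big(T_h+\int_\Omega wV\Big)\ge\sum\int_I\int_{-\varphi(t)}^{\varphi(t)}(w_0-H)(\bar k*g-u_0)\,ds\,dt .$$

*Proof* Take $\rho>0$ so small that the boxes $\{t\in\operatorname{supp}\varphi,\ |r|\le\rho\}$ are disjoint and lie in $\Omega$. Call their union $\mathcal B$. We shall let $h\to0$ first and $\rho\to0$ afterwards. The constants $C$ do not depend on $\rho$. Define $W=V$ outside $\mathcal B$, and in $\mathcal B$ put
$$W(t,r)=V(t,r+\varepsilon q),\qquad q=\varphi(t)\operatorname{sgn}(r)\,(1-|r|/\rho).$$
Thus $W$ is obtained from $V$ by removing $\mathcal S$ and stretching the rest of each box. It is Lipschitz on each side of the arcs and jumps across them.

*Step 1: a comparison inequality.* Let $\Xi$ be the sum of the indicators of the level sets that carry the chosen arcs. These sets are nested, so $\Xi$ gives equality in (2.1). The measure $D\Xi$ is singular, and $[\Xi]\ge1$ on the arcs. Apply (2.1) to $W+2\|f\|_\infty\Xi$, whose jumps on the arcs are nonnegative. The terms in $\Xi$ cancel, and we obtain
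$$\int_\Omega|\nabla W|\,dx+\sum\int[W]\,dt+\int_\Omega wW\ge0 .$$
Integration by parts in $r$ gives
$$\int_{\mathcal B}n\cdot\nabla(W-V)\,dx+\sum\int[W]\,dt=-\sum\iint H(W-V)\,dr\,dt .$$
With $b=(1+Hr)w-H$, these two relations imply

$$T_h+\int_\Omega wV\ge\int_{\mathcal B\setminus\mathcal S}\operatorname{ex}_n(\nabla V)-\int_{\mathcal B}\operatorname{ex}_n(\nabla W)+\sum\iint b\,(V-W)\,dr\,dt. \tag{4.12}$$

*Step 2: the cost of stretching.* Put $e(y,z)=\sqrt{y^2+z^2}-z$. This function is positively homogeneous, and
$$e(cy,z)\le\max(1,c^2)\,e(y,z),\qquad e(y+cz,z)\le e(y,z)+|cy|+c^2|z| .$$
In the chart, $\operatorname{ex}_n(\nabla W)\,dx=e(W_t,(1+Hr)W_r)\,dr\,dt$. The substitution $r'=r+\varepsilon q$ maps $\mathcal B$ onto $\mathcal B\setminus\mathcal S$, up to null sets. It turns this expression into
$$e\Big(\frac{V_t+\varepsilon q_tV_r}{1-\varepsilon\varphi/\rho},\ (1+Hr)V_r\Big)dr'\,dt,$$
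where the derivatives of $V$ are taken at $(t,r')$. Since $|r-r'|\le R\varepsilon$ and $|q_t|\le C$, the properties of $e$ give
$$\int_{\mathcal B}\operatorname{ex}_n(\nabla W)\le\int_{\mathcal B\setminus\mathcal S}\operatorname{ex}_n(\nabla V)+C\varepsilon\int_{\mathcal B}\Big(\frac{\operatorname{ex}_n(\nabla V)}\rho+|\tau\cdot\nabla V|\Big)+O(\varepsilon^2).$$
The set $\mathcal B$ is compact. By (4.9) and Reshetnyak's theorem, the upper limit of the last integral is at most
$$\int_{\mathcal B}\Big(\frac{1-n\cdot\sigma}\rho+|\tau\cdot\sigma|\Big)d|Du|\le C\,|Du|(\mathcal B\cap\{r\ne0\}).$$
Here we used $1-n\cdot\sigma\le2|r|/r_0$, which is Lemma 1(a). The right side tends to zero with $\rho$.

*Step 3: the last term of (4.12).* Consider the side $r>0$. The same substitution gives
$$Y(t,r):=\int_0^r(V-W)=\int_0^{\varepsilon\varphi}V-\int_r^{r+\varepsilon q}V-\frac{\varepsilon\varphi}\rho\int_0^rW,$$
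where all integrals are in the normal variable. Hence $|Y|\le C\varepsilon$. For almost every $t$, the function $b(t,\cdot)$ has bounded variation, and $b(t,0+)=w^+-H$. Integration by parts gives
$$\Big|\int_0^\rho b\,(V-W)\,dr-(w^+-H)\,Y(t,\rho)\Big|\le C\varepsilon\operatorname{Var}_{(0,\rho)}b(t,\cdot).$$
Since $w\circ\Phi\in BV$, the integral of this variation in $t$ tends to zero with $\rho$.

As $h\to0$, we have $W\to u$ in $L^1$. By Lemma 6, $\varepsilon^{-1}Y(\cdot,\rho)$ converges weakly\* to
$$\int_0^\varphi\bar k*g\,ds-\frac\varphi\rho\int_0^\rho u\,dr .$$
As $\rho\to0$, this converges boundedly to $\int_0^\varphi(\bar k*g-u^+)\,ds$. In the same way, the side $r<0$ gives $(w^--H)\int_{-\varphi}^0(\bar k*g-u^-)\,ds$. Inserting Steps 2 and 3 in (4.12) proves the lemma. □

Next we show that the discrete total variation exceeds $T_h$ by a Fisher information term.

**Lemma 8** *On each chosen arc, let $0\le\psi\in C_c^\infty(I)$ be supported in the interior of $\{\varphi=R\}$. Let $\theta$ and $\zeta\ge0$ be smooth functions of $s$, supported in $|s|<R-M-1$. Then*
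$$\liminf_{h\to0}\frac{J_h(u_h)-T_h}\varepsilon\ge-\frac{C_1}{M^2}+\sum\iint\Big(\frac{\kappa(n)}8\big(2\psi\theta''+\psi^2(\theta^2)'\big)+\psi\zeta'\Big)g\,ds\,dt,$$
*where $C_1=C_0\sup_hJ_h(u_h)$.*

*Proof* Let $Z=n$ in $\mathcal S$. Elsewhere let $Z=\nabla V/|\nabla V|$, with $Z=0$ where $\nabla V=0$. Lemma 3 with $\delta=M\varepsilon$ gives
$$\langle\hat Z,\nabla_hu_h\rangle=T_h,\qquad|\hat Z|\le1+C_0\varepsilon/M^2 .$$
With $s=r/\varepsilon$, we define in the strips
$$y_\alpha=\tfrac12\beta_\alpha(n(t))\,\psi(t)\theta(s),\qquad z_\alpha=\tfrac12y_\alpha^2+\psi(t)\zeta(s),\qquad P^\alpha=\sqrt\varepsilon\,y_\alpha\tau-\varepsilon z_\alpha n,$$
and we put $P^\alpha=0$ elsewhere.

For small $h$, the disc of radius $M\varepsilon+h$ about a node in the support of $P^\alpha$ lies in the corresponding strip. Since $n$ is Lipschitz, $\hat Z^\alpha=n+O(\varepsilon)$ at such a node. Consequently,
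$$|\hat Z^\alpha+P^\alpha|^2=|\hat Z^\alpha|^2-2\varepsilon\psi\zeta+O(\varepsilon^{3/2})\le|\hat Z^\alpha|^2+O(\varepsilon^{3/2}).$$
It follows that

$$T_h+\langle P,\nabla_hu_h\rangle\le J_h(u_h)+C_1\varepsilon/M^2+o(\varepsilon). \tag{4.13}$$

Summation by parts gives
$$\langle P,\nabla_hu_h\rangle=-h^2\sum_pu_h(p)\sum_{\alpha,j}\omega_\alpha\,\frac{\alpha_j}h\big(P_j^\alpha(p)-P_j^\alpha(p-\alpha_jhe_j)\big).$$
In passing from $p$ to $p-\alpha_jhe_j$, the functions of $t$ change by $O(h)$. The variable $s$ changes by $-\sqrt\varepsilon\,\alpha_jn_j+O(\varepsilon^2)$, because $r$ is $C^{1,1}$. Since $h=\varepsilon^{3/2}$, Taylor's formula in $s$ gives
$$\frac{\alpha_j}h\big(P_j^\alpha(p)-P_j^\alpha(p-\alpha_jhe_j)\big)=\frac{\tau_jn_j}{\sqrt\varepsilon}\,\partial_sy_\alpha-\frac{\alpha_j\tau_jn_j^2}2\,\partial_s^2y_\alpha-n_j^2\,\partial_sz_\alpha+O(\sqrt\varepsilon).$$
Now $\sum_j\tau_jn_j=0$ and $\sum_j\alpha_j\tau_jn_j^2=\beta_\alpha(n)$. Therefore
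$$\langle P,\nabla_hu_h\rangle=h^2\sum_pu_h(p)\Big(\frac{\kappa(n)}8\big(2\psi\theta''+\psi^2(\theta^2)'\big)+\psi\zeta'+O(\sqrt\varepsilon)\Big),$$
where the squares $C_p$ involved have total area $O(\varepsilon)$. The bracket varies by $O(\sqrt\varepsilon)$ on each square, so the sum can be replaced by an integral with an error $o(\varepsilon)$. Divide by $\varepsilon$, and use the definition of $g$ and (4.13). □

**Proposition 2** *For almost every $\xi\in\mathcal J$, the function $g(\xi,\cdot)$ is a profile, and*
$$\Lambda\ge\int_{\mathcal J}\mathcal F_\xi(g(\xi,\cdot))\,d\mathcal H^1+\frac1{2\lambda}\Big(Q-\int_{\mathcal J}\int(g-u_0)^2ds\,d\mathcal H^1\Big).$$

*Proof* By (2.3),
$$E_h(u_h)-E(u)=\frac{\|u_h-u\|_2^2}{2\lambda}+\int_\Omega w(u_h-V)+\Big(T_h+\int_\Omega wV\Big)+\big(J_h(u_h)-T_h\big)+O(h).$$
Let $A_i$ be finitely many disjoint compact sets, each contained in one $\mathcal J^l$, and let $A_0$ be the rest of $\mathcal J$. To each compact set attach functions $\theta_i,\zeta_i$ as in Lemma 8. Choose $0\le\psi\le1$ with $\psi=1$ on $A_i$, and choose $\varphi=R$ near the support of $\psi$. We apply Lemmas 6, 7 and 8, and then let the supports shrink to $A_i$.

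To collect the linear terms, put $b_0=w_0-H$ and $\chi_R=\bar k*\mathbb 1_{[-R,R]}$. Since $R>M$ and $\bar k$ is even,
$$b_0-\bar k*(b_0\mathbb 1_{|s|>R})=\chi_Rb_0,\qquad\int_0^\infty\chi_R=\int_{-\infty}^0\chi_R=R .$$
Hence
$$S_M+\int_{-R}^Rb_0(\bar k*g-u_0)\,ds=\int\chi_Rb_0(g-u_0)\,ds.$$
We obtain

$$\Lambda+\frac{C_1}{M^2}\ge\frac Q{2\lambda}+\int_{A_0}S_M\,d\mathcal H^1+\sum_{i\ge1}\int_{A_i}\int\Big(\chi_Rb_0(g-u_0)+\frac{\kappa(\nu)}8\big(2\theta_i''+(\theta_i^2)'\big)g+\zeta_i'g\Big)ds\,d\mathcal H^1. \tag{4.14}$$

First take one compact set $A$, take $\theta=0$, and multiply $\zeta$ by an arbitrarily large constant. Then (4.14) forces $\int_A\int\zeta'g\le0$. Since $A$, $R$ and $\zeta\ge0$ are arbitrary, $g(\xi,\cdot)$ is nondecreasing for almost every $\xi$. By (4.10) its limits are $u^\pm$. Thus it is a profile, and (4.7) applies.

Now take $\zeta_i=0$. Let $(\theta_j)$ be a sequence in $C_c^\infty(\mathbb R)$ that is dense for the $C^1$ norm, with $\theta_1=0$. Put
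$$F_j(\xi)=\frac{\kappa(\nu)}8\int(-2\theta_j'-\theta_j^2)\,dg .$$
Each $F_j$ is bounded by a multiple of $[u]$, and $\sup_jF_j=\kappa(\nu)\mathcal I(g)/8$.

Fix $j_0$, and take $R$ large. Partition each $\mathcal J^l$ according to which of $F_1,\dots,F_{j_0}$ is largest, and exhaust the pieces by compact sets. Since $S_M$ is integrable, (4.14) gives
$$\Lambda+\frac{C_1}{M^2}\ge\frac Q{2\lambda}+\int_{\mathcal J}\Big(\max_{j\le j_0}F_j+\int\chi_R\,a\,|g-u_0|\,ds\Big)d\mathcal H^1 .$$
The integrands are nonnegative, and $g$, $\Lambda$ and $Q$ do not depend on $M$. Let $R$, $j_0$ and $M$ tend to infinity, in this order. □

### 4.3 The limit of the error

We can now prove the main result.

**Theorem 1** *Let $\Omega=(0,1)^2$, $\lambda>0$ and $f\in BV(\Omega)\cap L^\infty(\Omega)$. Let $u$ be the minimizer of (1.1), with jump set $\mathcal J$, and let $u_h$ be the discrete minimizer for a scheme of type (F) or (T). Let $\kappa$ be given by (2.4), and let $G_\xi$, $c_E$ and $c_D$ be as in Lemma 4. Then*

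$$\lim_{h\to0}\frac{E_h(u_h)-E(u)}{h^{2/3}}=\lambda^{-2/3}\int_{\mathcal J}c_E\,\kappa(\nu)^{1/3}\,[u]\,[f]^{2/3}\,d\mathcal H^1, \tag{4.15}$$

$$\lim_{h\to0}\frac{\|u_h-u\|_2^2}{h^{2/3}}=\lambda^{1/3}\int_{\mathcal J}c_D\,\kappa(\nu)^{1/3}\,[u]^2\,[f]^{-1/3}\,d\mathcal H^1. \tag{4.16}$$

*Both limits are finite. Moreover, for every $R>0$,*

$$\lim_{h\to0}\int_{\mathcal J}\int_{-R}^R\big|u_h(\xi+h^{2/3}s\,\nu(\xi))-G_\xi(s)\big|^2ds\,d|Du|(\xi)=0. \tag{4.17}$$

*In case (T), formulas (4.16) and (4.17) also hold for the spline $P_hu_h$.*

*Proof* Along the subsequence chosen in Section 4.2, Propositions 1 and 2 give
$$\int_{\mathcal J}\mathcal E\ \ge\ \Lambda\ \ge\ \int_{\mathcal J}\mathcal F_\xi(g)+\frac1{2\lambda}\Big(Q-\int_{\mathcal J}\int(g-u_0)^2\Big).$$
We have $\mathcal F_\xi(g)\ge\mathcal E(\xi)$, and the last bracket is nonnegative by (4.10). Hence $\Lambda=\int_{\mathcal J}\mathcal E$. By uniqueness, $g(\xi,\cdot)=G_\xi$ almost everywhere, and then $Q=\int_{\mathcal J}\mathcal D$. These limits do not depend on the subsequence. With (3.3), this proves (4.15) and (4.16).

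Let $A\subset\mathcal J^l$ be compact. The functions $(u_h-u)(t,\varepsilon s)$ converge weakly to $G_\xi-u_0$ in $L^2(A\times(-R,R))$. Their norms converge too. Otherwise, adding the lower semicontinuity inequalities on the remaining strips would make (4.10) strict. Thus

$$u_h(t,\varepsilon s)\to G_\xi(s)\quad\text{strongly in }L^2(A\times(-R,R)). \tag{4.18}$$

Finite unions of such sets exhaust $\mathcal J$ in the finite measure $|Du|$, and the integrand in (4.17) is bounded. This proves (4.17). Finally,
$$\|P_hu_h-u_h\|_2^2\le C\|P_hu_h-u_h\|_1\le Ch\,J_h(u_h)=o(\varepsilon),$$
so (4.16) and (4.18), and hence (4.17), hold for $P_hu_h$. □

By (2.4), $\kappa$ vanishes on horizontal and vertical edges. When $\bar\omega=\pm1$, it also vanishes on the diagonal edges with $\nu_1=\pm\nu_2$. It has no other zeros.

**Corollary 1** *Under the assumptions of Theorem 1, $\|u_h-u\|_2\sim ch^{1/3}$ with $c>0$ if $\{\xi\in\mathcal J:\kappa(\nu)>0\}$ has positive length. Otherwise, and in particular if $u$ has no jumps, $\|u_h-u\|_2=o(h^{1/3})$.*

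*Proof* All factors in (4.16) other than $\kappa(\nu)^{1/3}$ are positive almost everywhere on $\mathcal J$. □

## 5 Comparison of the schemes

In this section we keep the assumptions of Theorem 1 and compare the schemes on one image. The scheme enters the theorem only through the number $\bar\omega$. This number equals $1$ for (1.2) and for (T), $-1$ for the single stencil $\alpha=(1,-1)$, and $0$ for the average of all four stencils.

**Corollary 2** *If two schemes have the same $\bar\omega$, their minimizers satisfy $\|u_h-u_h'\|_2=o(h^{1/3})$. This applies in particular to the forward difference scheme and the piecewise linear scheme (T).*

*Proof* Take finitely many strips $\{t\in A,\ |r|<R\varepsilon\}$ over disjoint compact sets. On these strips, the integral of $(u_h-u_h')^2$ is $o(\varepsilon)$ by (4.18). Outside them, (4.16) and (4.18) show that the integrals of $(u_h-u)^2/\varepsilon$ and $(u_h'-u)^2/\varepsilon$ both converge to the part of $\int_{\mathcal J}\int(G_\xi-u_0)^2$ that the strips do not cover. This part can be made arbitrarily small. □

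Corollary 2 is consistent with the nearly equal accuracies reported in [12]. Those experiments use a fixed grid and pixel noise, however, whereas Theorem 1 keeps $f$ fixed as $h\to0$.

**Corollary 3** *The limits (4.15) and (4.16) are concave functions of $\bar\omega\in[-1,1]$. Hence, among the schemes (F), each limit is minimized by a single one-sided stencil. Suppose in addition that $f(1-x_1,x_2)=f(x_1,x_2)$, and that $\nu_1\nu_2\ne0$ on a subset of $\mathcal J$ of positive length. Then both limits have a strict maximum at $\bar\omega=0$.*

*Proof* By (2.4), $\kappa(\nu)^{1/3}$ is concave in $\bar\omega$, and strictly concave if $\nu_1\nu_2\ne0$. The other factors do not depend on the scheme. The reflection changes the sign of $\nu_1\nu_2$, so the limits are even in $\bar\omega$ when $f$ is symmetric. □

*Remark 2* These hypotheses are met by a simple example. Let $D$ be a disc of radius $r<1/2$ at the centre of $\Omega$. Let $Z\in C_c^\infty(\Omega;\mathbb R^2)$ be a radial field with $|Z|\le1$, equal to the inner normal on $\partial D$. Put $f=\mathbb 1_D-\lambda\operatorname{div}Z$. By (2.1), $u=\mathbb 1_D$. Here $[f]=[u]=1$ and $a^\pm=0$, so $c_D$ is an absolute constant, and
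$$\|u_h-u\|_2^2\sim c_D\,r\,(\lambda h^2)^{1/3}\int_0^{2\pi}\Big(\frac{\sin^22\vartheta}4\,(1-\bar\omega\sin2\vartheta)\Big)^{1/3}d\vartheta .$$
On this round edge, the average of the four stencils has the largest leading error in the family (F), although it is the most symmetric of these schemes.
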